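# Sharp Measurement Conditions for Multi-Sensor Sparse Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recovery guarantees for basis pursuit from multi-sensor measurements are governed by a local coherence of the sensing system. We replace it by a smaller quantity, the dual coherence, without changing the decoder or randomizing the signs of the signal. The gain can be of the order of the number of sensors $C$. We then prove a converse. For diagonal sensor profiles at sufficiently high resolution, the dual coherence determines the number of measurements needed for recovery with a margin, up to logarithmic factors. For distinct sampling, an explicit convex program gives the worst case over incoherent sensing distributions to within one logarithm. For identical sampling, we exhibit profiles for which Fourier sensing needs about $\sqrt C$ times as many measurements as Bernoulli sensing, distinct sampling or least squares with known support.

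## I. Introduction

With one sensor, the coherence of the sensing vectors controls how many random measurements suffice to recover a sparse vector $x\in\mathbb C^N$. With several sensors, the answer also depends on how each of them sees $x$. This paper studies that dependence.

### A. System models

We use the parallel acquisition model of Chun and Adcock [1], [2]. Sensor $c\in\{1,\dots,C\}$ records $\tilde A_cH_cx$ plus noise, where $\tilde A_c$ is random and $H_c$ is a deterministic sensor profile matrix. Stacking the sensors gives $m$ measurements $y=Ax+e$ with $\|e\|_2\le\eta$. The decoder is basis pursuit:

$$\min_{v\in\mathbb C^N}\|v\|_1\quad\text{subject to}\quad\|Av-y\|_2\le\eta.\tag{1}$$

Sampling is *distinct* if the $\tilde A_c$ are independent, and *identical* if they coincide.

### B. Applications

The main example is parallel MRI [17], which uses identical Fourier sampling with diagonal profiles. Others are described in [2]. In each case one wants $m$ to be proportional to the sparsity $s$, up to logarithms and independently of $C$. As in [1], we call this *optimal recovery*.

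### C. Contributions

Suppose that measurements arrive in blocks of $M$ rows drawn from an isotropic distribution $F$, and let $\Delta$ be a set of $s$ indices. The abstract theorem of [1], [2] gives

$$\|x-\hat x\|_2\lesssim\|x-P_\Delta x\|_1+\sqrt s\,\eta$$

with probability $1-\epsilon$ when

$$m\gtrsim M\cdot\Gamma(F,\Delta)\cdot L,\qquad L=\log(N/\epsilon)+\log(s)\log(s/\epsilon).\tag{2}$$

Here $\Gamma$ is the local coherence. The two corollaries of [1] bound it by explicit quantities $\Upsilon_{\rm distinct}$ and $\Upsilon_{\rm identical}$. We improve these results as follows.

1. Theorem 1 replaces $\Gamma$ by the dual coherence $\Gamma^\star\le\Gamma$. Theorem 2 shows that $m\gtrsim M\Gamma^\star$ is necessary for each resolved family of diagonal profiles and each flat sensing distribution (Definition 3).
2. For distinct sampling, Corollary 1 replaces $\Upsilon_{\rm distinct}$ by the value of a convex program. Theorem 3 gives a lower bound that matches it up to $\log N$.
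3. For identical sampling, Corollary 2 replaces $\Upsilon_{\rm identical}$ in the same way. Theorem 4 gives explicit two-sided bounds for $\Gamma^\star$, both of which are attained.

In the examples of §IV, the sufficient number of measurements falls by a factor of order $\sqrt C$ for distinct sampling and of order $C$ for identical sampling.

For arbitrary signs and general sensing distributions, the closest earlier results are [1], [2] and the block sampling theorem of Boyer, Bigot and Weiss [3]. All three use $\Gamma$. Our corollaries also reduce $L$ to $\log(N/\epsilon)$. This is secondary, and a single logarithm for $\Gamma$ is asserted in [3, Rem. 3.5]. Adcock, Boyer and Brugiapaglia [4] reach the least-squares rate, up to logarithms, for random signs. We show in §IV-D that this assumption cannot be removed for basis pursuit. Uniform guarantees for subgaussian sensing appear in [5], [6], and lower bounds for particular block designs in [7].

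Several tools are borrowed. The golfing scheme is due to Gross [8]; see also [9]. Canonical dual systems enter golfing arguments in [10], [11]. We optimize over all dual systems, including nonlinear ones, and this is what makes a converse possible. One of our iterations combines a Kaczmarz-type update [13] with the hyperbolic cosine potential of [14]. Near-orthogonality of the rows of $A$ is used for a different purpose in [12].

### D. Notation

$P_\Delta$ is the coordinate projection onto $\Delta$, and $P_\Delta^\perp=I-P_\Delta$. The canonical basis vectors are $e_i$. Constants implied by $\lesssim$ are absolute, and $\infty\cdot0=0$. For $H_c=\operatorname{diag}(h_c)$, we write $\mathbf h_i=(h_{c,i})_{c=1}^C\in\mathbb C^C$. Throughout, $N\ge2$.

## II. Abstract framework

### A. Setup

Let $F$ be a distribution on $\mathbb C^{N\times M}$, not necessarily isotropic. Draw $B_1,\dots,B_p$ independently from $F$ and set

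$$A=p^{-1/2}[B_1|\cdots|B_p]^*,\qquad m=pM.$$

The two sampling scenarios are special cases.

- *Distinct sampling, $M=1$.* Here $B=H_c^*a$, where $c$ is uniform on $\{1,\dots,C\}$ and $a\sim G_c$ given $c$.
- *Identical sampling, $M=C$.* Here $B=[H_1^*a|\cdots|H_C^*a]$, where $a\sim G$.

The distributions $G$ and $G_c$ satisfy $\mathbb Eaa^*=I$ and $\|a\|_\infty^2\le\mu$ almost surely. The joint isometry condition $\sum_cH_c^*H_c=(C/M)I$ of [1] is needed only in comparisons and examples.

### B. Signal model

Fix a nonempty set $\Delta$ of size $s$. Let $Z_\Delta$ consist of the vectors supported in $\Delta$ with $\|z\|_\infty\le1$. A *sign vector* is an element of $Z_\Delta$ with $|z_j|=1$ on $\Delta$.

Given a partition $I_1,\dots,I_D$ of the indices, call $\Delta$ *$\lambda$-distributed* if $|\Delta\cap I_d|\le\lambda s/D$ for every $d$. Our sufficient conditions remain valid when $s\le N$ is only an upper bound for $|\Delta|$. Choosing the best such $\Delta$ for $x$ therefore turns $\|P_\Delta^\perp x\|_1$ into the approximation error $\sigma_{s,\lambda,\mathcal I}(x)_1$ of [1].

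### C. Abstract recovery guarantee

**Definition 1 (Dual coherence).** Let $0\le\rho\le1$, $0<\tau\le\infty$ and $z\in Z_\Delta$. A measurable function $\phi=\phi(B)\in\mathbb C^M$ is a *$(\gamma,\rho,\tau)$-dual for $z$* if, for $B\sim F$,

$$P_\Delta\mathbb E[B\phi]=z,\qquad\|P_\Delta^\perp\mathbb E[B\phi]\|_\infty\le\rho,$$

$$\|B\phi\|_\infty\le\gamma\ \text{a.s.},\qquad\max_i\mathbb E|(B\phi)_i|^2\le\gamma,\qquad\mathbb E\|\phi\|_2^2\le\tau^2s.$$

Let $\gamma_{\rho,\tau}(F,z)$ be the infimum of such $\gamma$. The *dual coherence* is

$$\Gamma^\star_{\rho,\tau}(F,\Delta)=\sup_{z\in Z_\Delta}\gamma_{\rho,\tau}(F,z).$$

A *linear dual system with parameters $(\Gamma,\tau)$* is a measurable matrix $\tilde B=\tilde B(B)$ such that $\tilde B^*z$ is a $(\Gamma,0,\tau)$-dual for every $z\in Z_\Delta$.

We record three facts.

- Every $z\in Z_\Delta$ is the midpoint of two sign vectors. By convexity, the supremum may be taken over sign vectors, for which $\gamma\ge1$.
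- The vector $\phi$ may depend on additional randomness. By Jensen's inequality, conditioning on $B$ preserves all the requirements.
- For isotropic $F$, the local coherence $\Gamma(F,\Delta)$ of [1] is the smallest $\Gamma$ for which $\tilde B=B$ is a linear dual system with $\tau=1$. Hence $\Gamma^\star_{0,1}\le\Gamma(F,\Delta)$.

**Definition 2 (Recovery with a margin).** The matrix $A$ has $\mathrm{NSP}(z;\rho,\tau)$ if

$$|z^*\xi|\le\rho\|P_\Delta^\perp\xi\|_1+\tau\sqrt s\,\|A\xi\|_2\qquad\text{for all }\xi\in\mathbb C^N.$$

This is the robust null space property for one sign pattern. For a sign vector $z$, the property $\mathrm{NSP}(z;1,\infty)$ holds exactly when $x=z$ minimizes (1) with $y=Az$ and $\eta=0$.

**Theorem 1 (Abstract recovery theorem).** *Let $0\le\rho<1$, $0<\tau\le\infty$ and $0<\epsilon<1$. Assume one of the following.*

*(a) $m\gtrsim(1-\rho)^{-2}\cdot M\cdot\Gamma^\star_{\rho,\tau}(F,\Delta)\cdot L$, with $L$ as in (2).*

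*(b) $\rho=0$, there is a linear dual system with parameters $(\Gamma,\tau)$, and $m\gtrsim M\cdot\Gamma\cdot\log(N/\epsilon)$.*

*Then, for each $z\in Z_\Delta$, the matrix $A$ has $\mathrm{NSP}(z;\frac{1+\rho}2,9\tau)$ with probability at least $1-\epsilon$. Moreover, for each $x\in\mathbb C^N$, with probability at least $1-\epsilon$ every minimizer $\hat x$ of (1) satisfies*

$$\|x-\hat x\|_2\lesssim(1-\rho)^{-1}\big(\|P_\Delta^\perp x\|_1+\tau\sqrt s\,\eta\big).$$

*Proof.* Put $\kappa=(1-\rho)/64$. Call $z$ *certified* if some $w=(w_1,\dots,w_p)$ satisfies

$$\|P_\Delta A^*w-z\|_2\le\kappa,\qquad\|P_\Delta^\perp A^*w\|_\infty\le\rho+6\kappa,\qquad\|w\|_2\le8\tau\sqrt s.\tag{3}$$

Steps 1 and 2 show that each fixed $z\in Z_\Delta$ is certified with probability at least $1-\epsilon$. If $\tau=\infty$, the truncations and norm estimates in these steps are omitted.

*Step 1: case (a).* Put $\Gamma=2\Gamma^\star_{\rho,\tau}$ and fix a finite $\kappa$-net of $Z_\Delta$ in the $\ell^\infty$-norm. For each net point $z'$, take a $(\Gamma,\rho,\tau)$-dual $\phi$ and set

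$$\psi_{z'}=\phi\,\mathbf 1\{\|\phi\|_2^2\le\Gamma\tau^2s/\kappa\}.$$

The discarded event has probability at most $\kappa/\Gamma$. Truncation therefore moves $\mathbb E[B\phi]$ by at most $\kappa$ in the $\ell^\infty$-norm.

Let $K=2+\lceil\log s\rceil$. Form disjoint batches of blocks of sizes $p_k=\lfloor p(4^{-k}+1/(2K))\rfloor$, for $k=1,\dots,K$. Since $p\ge2K$, we have $p_k\ge p4^{-k}/2$ and $p_k\ge p/(4K)$.

Set $\sigma_k=(3\kappa)^{k-1}$ and $r_0=z$. Given $\|r_{k-1}\|_\infty\le\sigma_k$, choose a net point $z_k$ within $\kappa$ of $r_{k-1}/\sigma_k$. Let $U_k$ be the average of $B_l\psi_{z_k}(B_l)$ over batch $k$, and put $r_k=r_{k-1}-\sigma_kP_\Delta U_k$.

Condition on the earlier batches. By the Bernstein and Chernoff inequalities, for an absolute $c_0>0$:

- $U_k$ is within $\kappa$ of its mean on $\Delta$, except with probability $4s\exp(-c_0\kappa^2p_k/\Gamma)$.
- $U_k$ is within $4^{k-1}\kappa$ of its mean off $\Delta$, except with probability $4N\exp(-c_0\kappa^24^kp_k/\Gamma)$.
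- The batch average of $\|\psi_{z_k}\|_2^2$ is at most $2\tau^2s$, except with probability $\exp(-c_0\kappa p_k/\Gamma)$.

Under (a), these probabilities sum over $k$ to at most $\epsilon$. Outside these events, rounding, truncation and sampling each contribute at most $\kappa\sigma_k$ to $\|r_k\|_\infty$. Hence $\|r_k\|_\infty\le\sigma_{k+1}$, and the construction continues.

Set $w_l=\sqrt p\,\sigma_kp_k^{-1}\psi_{z_k}(B_l)$ in batch $k$, and $w_l=0$ for unused blocks. Then $A^*w=\sum_k\sigma_kU_k$, and

$$\|P_\Delta A^*w-z\|_2\le\sqrt s\,(3\kappa)^K\le\kappa,$$

$$\|P_\Delta^\perp A^*w\|_\infty\le\frac{\rho+\kappa}{1-3\kappa}+\frac\kappa{1-12\kappa}\le\rho+6\kappa,$$

$$\|w\|_2^2\le4\tau^2s\sum_k4^k\sigma_k^2\le17\tau^2s.$$

*Step 2: case (b).* Put $\delta=2^{-8}$, $\theta=\log(2^{16}N/\epsilon)$ and $\alpha=4\theta/p$. The hypothesis gives $\alpha\Gamma\le\delta^2$. In this step, $j$ and $k$ index the $2N$ real coordinates of $\mathbb C^N$. We write $k\in\Delta$ if the corresponding complex entry lies in $\Delta$.

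The little Grothendieck theorem [15] states that every linear map $T$ from complex $\ell^\infty_n$ to a Hilbert space satisfies $\|Tv\|^2\le(4/\pi)\|T\|^2\sum_i\nu_i|v_i|^2$ for some probability vector $\nu$. Apply it to each map $v\mapsto e_i^*B\tilde B^*v\in L^2(F)$, and split each weight equally between the real and imaginary parts. This gives probability vectors $\pi_k$ with

$$\mathbb E(B\tilde B^*v)_k^2\le4\Gamma\sum_{j\in\Delta}\pi_{kj}v_j^2\qquad(\operatorname{supp}v\subseteq\Delta).$$

Start from $r_0=\theta z$. For $t=1,\dots,p$, let $u_{t,k}=(4/p)\tanh r_{t-1,k}$ for $k\in\Delta$, and $u_{t,k}=0$ otherwise. Define

$$\psi_t=\tilde B_t^*u_t\,\mathbf 1\Big\{\|\tilde B_t^*u_t\|_2^2\le\frac{32\Gamma\tau^2s}{\delta^2p^2}\Big\},\qquad X_t=\theta B_t\psi_t,\qquad r_t=r_{t-1}-X_t.$$

With $w_t=\sqrt p\,\psi_t$, we have $A^*w=z-r_p/\theta$.

Let $\mathbb E_t$ denote expectation given the first $t-1$ blocks, and put $\sigma_k^2=\sum_j\pi_{kj}\tanh^2r_{t-1,j}\le1$. Since $\|u_t\|_\infty^2\le32/p^2$, the discarded event has conditional probability at most $\delta^2/\Gamma$. Thus

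$$|X_{t,k}|\le2\delta^2,\qquad\mathbb E_tX_{t,k}^2\le4\delta^2\alpha\sigma_k^2,\qquad|\mathbb E_tX_{t,k}-\theta u_{t,k}|\le2\delta\alpha\sigma_k.\tag{4}$$

The last bound follows from Cauchy–Schwarz, since the second moment before truncation is at most $4\alpha^2\Gamma\sigma_k^2$.

Consider first $k\in\Delta$. The function $\Phi(r)=\cosh r-1$ satisfies

$$\Phi(r-X)\le\Phi(r)-X\sinh r+X^2\cosh r\qquad(|X|\le1),$$

$$\sinh r\tanh r\ge\Phi(r),\qquad\tanh^2r\le2\Phi(r),\qquad|\sinh r|\le\Phi(r)+\sqrt{2\Phi(r)}.$$

Write $r=r_{t-1,k}$, $\Phi_k=\Phi(r)$ and $\bar\Phi_k=\sum_j\pi_{kj}\Phi_j$. Then $\sigma_k^2\le\min\{1,2\bar\Phi_k\}$. It follows that $\sigma_k|\sinh r|\le2\Phi_k+\bar\Phi_k$ and $\sigma_k^2\cosh r\le\Phi_k+2\bar\Phi_k$. By (4),

$$\mathbb E_t\Phi(r_{t,k})\le(1-\alpha)\Phi_k+2\delta\alpha(2\Phi_k+\bar\Phi_k)+4\delta^2\alpha(\Phi_k+2\bar\Phi_k).$$

Hence $\max_{k\in\Delta}\mathbb E\Phi(r_{t,k})$ contracts by the factor $1-\alpha/2$ at every step. It starts below $\mathrm e^\theta$ and ends below $\mathrm e^{-\theta}$. As $r^2\le2\Phi(r)$, Markov's inequality gives

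$$\mathbb P(\|P_\Delta r_p/\theta\|_2>\kappa)\le2^{14}N\mathrm e^{-\theta}=\epsilon/4.$$

Now let $k\notin\Delta$. By (4), the conditional means of $X_{t,k}$ sum to at most $8\delta\theta$ in absolute value. The centred increments are bounded by $b=4\delta^2$ and have total conditional variance at most $v=16\delta^2\theta$. Freedman's inequality [16] bounds the probability that their sum exceeds $\beta$ in modulus by $2\exp(-\beta^2/(2v+2b\beta/3))$. Take $\beta=8\delta\theta$. Except with probability $4N\mathrm e^{-\theta}$, we obtain

$$\|P_\Delta^\perp r_p/\theta\|_\infty\le16\sqrt2\,\delta\le6\kappa.$$

Finally, $Q_t=\|w_t\|_2^2/(32\tau^2s)$ satisfies $Q_t\le1/(4\theta)$ and $\mathbb E_tQ_t\le1/p$. Therefore $\mathbb E\exp(4\theta\sum_tQ_t)\le\exp(4\theta(\mathrm e-1))$, and $\sum_tQ_t\le2$ except with probability $\mathrm e^{-\theta}$. This proves (3).

*Step 3: recovery.* Apply Steps 1 and 2 with $\epsilon/9$ in place of $\epsilon$. A certified vector $z$ satisfies, for every $\xi$,

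$$|z^*\xi|\le\kappa\|P_\Delta\xi\|_2+(\rho+6\kappa)\|P_\Delta^\perp\xi\|_1+8\tau\sqrt s\,\|A\xi\|_2.\tag{5}$$

By Fubini's theorem and Markov's inequality, with probability at least $1-\epsilon$ the given $z$ is certified, and so are at least $7/8$ of the vectors $\zeta\in\{\pm1\}^\Delta$.

For any $\xi$, the Paley–Zygmund inequality shows that at least $3/16$ of these $\zeta$ satisfy $|\zeta^*\xi|\ge\|P_\Delta\xi\|_2/2$. One such $\zeta$ is certified, so (5) yields

$$\|P_\Delta\xi\|_2\le3\|P_\Delta^\perp\xi\|_1+24\tau\sqrt s\,\|A\xi\|_2.\tag{6}$$

Substituting (6) into (5) proves $\mathrm{NSP}(z;\frac{1+\rho}2,9\tau)$.

For the error bound, choose a sign vector $z$ with $x_j=|x_j|z_j$ on $\Delta$, and put $\xi=\hat x-x$. Minimality gives $\|P_\Delta^\perp\xi\|_1\le2\|P_\Delta^\perp x\|_1+|z^*\xi|$, and feasibility gives $\|A\xi\|_2\le2\eta$. The null space property now bounds $\|P_\Delta^\perp\xi\|_1$, and (6) bounds $\|P_\Delta\xi\|_2$. ∎

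## III. Results for diagonal sensor profile matrices

### A. A necessary condition

Let $\mathcal H$ be the absolutely convex hull of $\mathbf h_1,\dots,\mathbf h_N$.

**Definition 3.** The profiles are *resolved at $(\Delta,p)$* if there are sets $J_1,\dots,J_R$ with the following properties.

- Each $J_r$ is disjoint from $\Delta$ and has at least $8Rp^2$ elements.
- For each $i$ there is an $r$ such that $\mathbf h_j-\mathbf h_i\in(4\sqrt p)^{-1}\mathcal H$ for all $j\in J_r$.

A sensing distribution is *flat* if $|a_j|=1$ almost surely for all $j\notin\Delta$.

Fourier, Hadamard and Bernoulli sensing are flat. Profiles that are constant on $D$ levels are resolved when $|I_d\setminus\Delta|\ge8Dp^2$ for all $d$.

More generally, let $\mathbf h_i=g(i/N)$ for a fixed continuous function $g$. Given $s$ and $p$, these profiles are resolved for all large $N$. Indeed, $g$ is uniformly continuous, and $\mathcal H$ eventually contains a fixed ball in the span of its range.

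**Theorem 2 (Converse).** *Consider distinct or identical sampling with flat sensing distributions and profiles resolved at $(\Delta,p)$. Let $0\le\rho\le1$ and $0<\tau\le\infty$. If $A$ has $\mathrm{NSP}(z;\rho,\tau)$ with probability at least $1/2$, then*

$$\gamma_{\rho,2\tau}(F,z)\le64\mu p.$$

*In particular, if $m<M\Gamma^\star_{\rho,2\tau}(F,\Delta)/(64\mu)$, then for some sign vector this property fails with probability greater than $1/2$.*

*Proof.* Let $a_1,\dots,a_p$ be the sensing vectors, which are independent and isotropic in both scenarios. Form the $p\times p$ matrices

$$\Theta_r=|J_r|^{-1}\big(a_l^*P_{J_r}a_{l'}\big)_{l,l'}.$$

Their diagonal entries equal $1$, and their other entries have second moment $1/|J_r|$. Apply Markov's inequality to $\|\Theta_r-I\|_F^2$. With probability at least $3/4$, we have $\Theta_r\succeq I/4$ for every $r$, and hence

$$\max_{j\in J_r}\Big|\sum_la_{l,j}\beta_l\Big|\ge\tfrac12\|\beta\|_2\qquad(\beta\in\mathbb C^p,\ r=1,\dots,R).\tag{7}$$

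Let $\mathcal E$ be the event that both (7) and $\mathrm{NSP}(z;\rho,\tau)$ hold. Its probability $q$ is at least $1/4$.

The right-hand side in Definition 2 is the support function of the closed convex set

$$\{A^*w+v:\ \|w\|_2\le\tau\sqrt s,\ P_\Delta v=0,\ \|v\|_\infty\le\rho\}.$$

On $\mathcal E$, this set therefore contains $z$. Thus some $w$ satisfies $P_\Delta A^*w=z$, $\|P_\Delta^\perp A^*w\|_\infty\le\rho$ and $\|w\|_2\le\tau\sqrt s$. Choose the one of least norm, which is a measurable selection.

Write $(B_lw_l)_j=a_{l,j}\mathbf h_j^*W_l$. Here $W_l=w_l$ for identical sampling, and $W_l=w_le_{c_l}$ for distinct sampling, where $c_l$ is the sensor used in block $l$. Consider the seminorm

$$\|\mathbf g\|_W=\Big(p^{-1}\sum_l|\mathbf g^*W_l|^2\Big)^{1/2}.$$

Choose $i$ maximizing $S=\|\mathbf h_i\|_W$, and let $J_r$ be the corresponding set in Definition 3. Apply (7) with $\beta_l=p^{-1/2}\mathbf h_i^*W_l$. For some $j\in J_r$,

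$$1\ge|(A^*w)_j|\ge S/2-\sqrt p\,\|\mathbf h_j-\mathbf h_i\|_W\ge S/4.$$

Consequently, on $\mathcal E$,

$$\sum_l|(B_lw_l)_j|^2\le16\mu p\qquad\text{for every }j.\tag{8}$$

Let $\ell$ be uniform on $\{1,\dots,p\}$ and independent of $A$. Put $B=B_\ell$, which has distribution $F$, and $\phi=q^{-1}\sqrt p\,\mathbf 1_{\mathcal E}w_\ell$. Then $\mathbb E[B\phi]=\mathbb E[A^*w\mid\mathcal E]$, so the two mean conditions in Definition 1 hold. By (8) and the bound on $\|w\|_2$,

$$\|B\phi\|_\infty\le16\sqrt\mu\,p,\qquad\mathbb E|(B\phi)_j|^2\le16\mu p/q,\qquad\mathbb E\|\phi\|_2^2\le\tau^2s/q.$$

Since $\mu\ge1$, the vector $\mathbb E[\phi\mid B]$ is a $(64\mu p,\rho,2\tau)$-dual for $z$. ∎

### B. Distinct sampling

*Dual profiles* for distinct sampling are vectors $\tilde h_1,\dots,\tilde h_C$ supported in $\Delta$ such that $C^{-1}\sum_c\overline{h_{c,j}}\tilde h_{c,j}=1$ for $j\in\Delta$. Define

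$$\Xi_{\rm dist}(\tilde h)=\max\Big\{\max_c\|h_c\|_\infty\|\tilde h_c\|_1,\ \max_i\frac1C\sum_c|h_{c,i}|^2\|\tilde h_c\|_2^2\Big\}.$$

Let $\Xi^\star_{\rm dist}$ be the infimum over all dual profiles.

**Corollary 1.** *Let $\tilde h$ be dual profiles and put $\tau^2=\max_jC^{-1}\sum_c|\tilde h_{c,j}|^2$. For each $x\in\mathbb C^N$, every minimizer of (1) satisfies*

$$\|x-\hat x\|_2\lesssim\|P_\Delta^\perp x\|_1+\tau\sqrt s\,\eta\tag{9}$$

*with probability at least $1-\epsilon$, provided $m\gtrsim\mu\cdot\Xi_{\rm dist}(\tilde h)\cdot\log(N/\epsilon)$.*

*Proof.* Given $c$ and $a$, set $\phi_z=\sum_j\overline{a_j}\tilde h_{c,j}z_j$. Isotropy gives $\mathbb E[B\phi_z]=z$ and $\mathbb E[|\phi_z|^2\mid c]\le\|\tilde h_c\|_2^2$. Also,

$$|(B\phi_z)_i|\le\sqrt\mu\,|h_{c,i}||\phi_z|\le\mu\|h_c\|_\infty\|\tilde h_c\|_1.$$

This is a linear dual system with parameters $(\mu\Xi_{\rm dist}(\tilde h),\tau)$, so Theorem 1(b) applies. ∎

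Under joint isometry one may take $\tilde h_c=P_\Delta h_c$, for which $\tau=1$. The second term of $\Xi_{\rm dist}$ is then at most the first. For $\lambda$-distributed $\Delta$, the first is at most $\lambda s\Upsilon_{\rm distinct}$, where

$$\Upsilon_{\rm distinct}=D^{-1}\max_c\sum_d\|h_c\|_\infty\|P_{I_d}h_c\|_\infty.$$

Corollary 1 thus contains the distinct sampling result of [1]. We now show that no other function of the profiles can improve substantially on $\Xi^\star_{\rm dist}$.

**Theorem 3.** *Suppose that every $h_c$ is nonzero and that $\Xi^\star_{\rm dist}<\infty$. There are isotropic distributions $G_1,\dots,G_C$ with $\mu\le28$ that have the following property. If $m<2^{-16}\Xi^\star_{\rm dist}$ and the profiles are resolved at $(\Delta,m)$, then with probability greater than $1/2$ the vector $x=\mathbf 1_\Delta$ does not minimize (1) with $\eta=0$.*

*Proof.* For $T>0$, consider the compact convex set

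$$\mathcal T_T=\Big\{t\in\mathbb R^{C\times\Delta}:\ \max_c\|h_c\|_\infty\|t_c\|_1\le T,\ \max_iC^{-1}\sum_c|h_{c,i}|^2\|t_c\|_2^2\le T\Big\}.$$

Take $T=\Xi^\star_{\rm dist}/2$. No $t\in\mathcal T_T$ satisfies $C^{-1}\sum_c|h_{c,j}|t_{c,j}=1$ for all $j\in\Delta$, since adjusting its phases would give dual profiles with $\Xi_{\rm dist}\le T$. By separation, there is $v\in\mathbb R^\Delta$ with

$$\sum_jv_j>\max_{t\in\mathcal T_T}C^{-1}\sum_c\langle u_c,t_c\rangle,\qquad u_{c,j}=|h_{c,j}|v_j.\tag{10}$$

The set $\mathcal T_T$ is invariant under sign changes, so we may assume $v\ge0$.

*Construction of $G_c$.* Split the support of $u_c$ into the nonempty classes $E=\{j:2^k\le u_{c,j}<2^{k+1}\}$, $k\in\mathbb Z$. For a class of size $n$, define vectors in $\mathbb R^E$ by

$$g=\frac{P_Eu_c}{\|P_Eu_c\|_2},\qquad g_0=n^{-1/2}\mathbf 1,\qquad\nu=\frac{g+g_0}{\|g+g_0\|_2}.$$

The reflection $O=2\nu\nu^*-I$ maps $g$ to $g_0$. Since $\|\nu\|_\infty\le3/\sqrt{2n}$ and $\|\nu\|_1\le\sqrt n$, we have $\|O\|_{\infty\to\infty}\le1+3\sqrt2<\sqrt{28}$.

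Let $b$ be a uniformly random column of the $n\times n$ Fourier matrix with unimodular entries, multiplied by an independent random sign. For $j\in E$, set $a_j=(h_{c,j}/|h_{c,j}|)(Ob)_j$. Use independent draws for different classes, and independent random signs for all remaining coordinates.

The resulting distribution is isotropic and flat, with $\mu\le28$. The variables $Y_E=g^*Ob=g_0^*b$ are orthonormal. Moreover, $|Y_E|$ equals $\sqrt n$ with probability $1/n$ and vanishes otherwise, so $\mathbb E|Y_E|=n^{-1/2}$.

*Lower bound for the dual coherence.* Let $\phi$ be a $(\gamma,1,\infty)$-dual for $\mathbf 1_\Delta$. Conditionally on sensor $c$, let $T_c$ be the essential supremum of $|\phi|$ and let $V_c$ be its second moment.

By Definition 3, the maximum of any seminorm over all $\mathbf h_i$ is at most $4/3$ times its maximum over $i\notin\Delta$. Flatness therefore gives

$$\|h_c\|_\infty T_c\le2\gamma,\qquad\max_iC^{-1}\sum_c|h_{c,i}|^2V_c\le2\gamma.\tag{11}$$

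Define $t_{c,j}=|\mathbb E[Y_E\phi\mid c]|\,g_j$ for $j\in E$, and $t_{c,j}=0$ elsewhere. Pairing $P_\Delta\mathbb E[B\phi]=\mathbf 1_\Delta$ with $v$ gives

$$\sum_jv_j\le C^{-1}\sum_c\langle u_c,t_c\rangle.$$

Bessel's inequality gives $\|t_c\|_2^2\le V_c$. Also, $\|P_Et_c\|_1\le T_c\,\mathbb E|Y_E|\,\|g\|_1\le T_c$ for each class.

Form $t'_c$ by keeping classes in decreasing order of $k$ until their total $\ell^1$-mass first reaches $T_c$. Keep all classes if this never happens. Then $\|t'_c\|_1\le2T_c$.

If the process stops at class $k_0$, the retained part contributes at least $2^{k_0}T_c$ to $\langle u_c,t_c\rangle$. The rest contributes at most $\sum_{k<k_0}2^{k+1}T_c=2^{k_0+1}T_c$. Hence, in either case, $\langle u_c,t_c\rangle\le3\langle u_c,t'_c\rangle$.

By (11), $3t'\in\mathcal T_{18\gamma}$. This contradicts (10) unless $18\gamma>T$. Thus $\gamma_{1,\infty}(F,\mathbf 1_\Delta)\ge\Xi^\star_{\rm dist}/36$. Theorem 2 completes the proof, since $36\cdot64\cdot28<2^{16}$. ∎

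### C. Identical sampling

Here *dual profiles* are vectors $\tilde{\mathbf h}_j\in\mathbb C^C$, $j\in\Delta$, with $\mathbf h_j^*\tilde{\mathbf h}_j=1$. Put $\tau=\max_j\|\tilde{\mathbf h}_j\|_2$ and

$$\Xi_q(\tilde h)=C\max_i\sum_{j\in\Delta}|\mathbf h_i^*\tilde{\mathbf h}_j|^q\quad(q=1,2),\qquad\Xi_{\rm id}=\max\{\Xi_1,\Xi_2\}.$$

Again, a star denotes the infimum over dual profiles.

**Corollary 2.** *For each $x\in\mathbb C^N$, the bound (9) holds with probability at least $1-\epsilon$, provided $m\gtrsim\mu\cdot\Xi_{\rm id}(\tilde h)\cdot\log(N/\epsilon)$.*

*Proof.* Set

$$\phi_z=\sum_{j\in\Delta}\overline{a_j}z_j\tilde{\mathbf h}_j,\qquad\text{so that}\qquad(B\phi_z)_i=a_i\sum_{j\in\Delta}\overline{a_j}z_j\mathbf h_i^*\tilde{\mathbf h}_j.\tag{12}$$

The last expression has mean $z_i$, modulus at most $\mu\Xi_1/C$ and second moment at most $\mu\Xi_2/C$. Also, $\mathbb E\|\phi_z\|_2^2\le\tau^2s$. Apply Theorem 1(b). ∎

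Under joint isometry, the choice $\tilde{\mathbf h}_j=\mathbf h_j$ has $\tau=1$ and $\Xi_2\le\Xi_1$. For $\lambda$-distributed $\Delta$, it gives $\Xi_{\rm id}\le\lambda s\Upsilon_{\rm identical}$, where

$$\Upsilon_{\rm identical}=\frac CD\max_i\sum_d\max_{j\in I_d}|\mathbf h_i^*\mathbf h_j|.$$

This recovers the identical sampling result of [1].

**Theorem 4.** *Suppose that dual profiles exist and that all entries of $a\sim G$ are unimodular. Then*

$$s\le\Xi_2^\star\le C\,\Gamma^\star_{1,\infty}\le C\,\Gamma^\star_{0,\infty}\le\Xi^\star_{\rm id}\le\sqrt C\,\Xi_2^\star.\tag{13}$$

*If the entries are independent random signs, then for any dual profiles*

$$C\,\Gamma^\star_{0,2\tau}\lesssim\Xi_2(\tilde h)+C\log N.\tag{14}$$

*Proof.* The matrix $(\mathbf h_i^*\tilde{\mathbf h}_j)_{i,j\in\Delta}$ has trace $s$ and rank at most $C$. Its squared Frobenius norm is therefore at least $s^2/C$, so $\Xi_2\ge s$. Cauchy–Schwarz then gives $\Xi_1\le\sqrt{Cs\,\Xi_2}\le\sqrt C\,\Xi_2$.

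The bound $C\Gamma^\star_{0,\infty}\le\Xi^\star_{\rm id}$ follows from (12), and $\Gamma^\star_{1,\infty}\le\Gamma^\star_{0,\infty}$ holds by definition.

For the remaining inequality, let $\phi$ be a $(\gamma,1,\infty)$-dual for $\mathbf 1_\Delta$. Project it onto the span of the $\mathbf h_i$. This leaves $B\phi$ unchanged and makes $\phi$ bounded. The vectors $\tilde{\mathbf h}_j=\mathbb E[a_j\phi]$ are dual profiles, and Bessel's inequality gives

$$\sum_{j\in\Delta}|\mathbf h_i^*\tilde{\mathbf h}_j|^2\le\mathbb E|\mathbf h_i^*\phi|^2\le\gamma.$$

To prove (14), put $T=\max\{\Xi_2/C,\ c_1\log N\}$, with $c_1$ a large absolute constant. For $\phi_z$ as in (12), set $\psi_z=\phi_z\mathbf 1\{\|B\phi_z\|_\infty\le T\}$.

By Hoeffding's inequality, the discarded event has probability at most $4N\mathrm e^{-T/4}$. Cauchy–Schwarz gives

$$\|\mathbb E[B\psi_z]-z\|_\infty\le(4NT\mathrm e^{-T/4})^{1/2}\le\tfrac12.$$

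Since $\psi_z$ depends only on $P_\Delta a$, the vector $\mathbb E[B\psi_z]$ is supported in $\Delta$. We may therefore define a sequence in $Z_\Delta$ by $z_0=z$ and $z_{n+1}=2(z_n-\mathbb E[B\psi_{z_n}])$. The sum $\sum_{n\ge0}2^{-n}\psi_{z_n}$ is a $(4T,0,2\tau)$-dual for $z$. ∎

### D. Discussion

The quantities $\Xi^\star_{\rm dist}$, $\Xi^\star_{\rm id}$ and $\Xi_2^\star$ are values of convex programs in $Cs$ variables. Dual profiles enter only the analysis, so the decoder needs neither them nor $\Delta$.

For resolved profiles, Corollary 1 and Theorem 3 settle the distinct case up to one logarithm. The number of measurements that suffices for all distributions with $\mu\le28$ lies between constant multiples of $\Xi^\star_{\rm dist}$ and $\Xi^\star_{\rm dist}\log N$. For identical Bernoulli sampling with $s\ge C\log N$, the quantity $\Xi_2^\star$ plays the same role, up to the factor $L$. For other flat distributions, Theorems 1 and 2 identify the relevant quantity as $M\Gamma^\star$.

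These results have limitations.

- The guarantees are nonuniform, and a logarithmic gap remains.
- The converse requires flat sensing and resolved profiles. In particular, $N$ must be at least quadratic in $p$.
- In general, Theorem 1 requires a margin $\rho<1$, whereas exact recovery alone bounds only $\Gamma^\star_{1,\infty}$. This distinction does not affect Theorems 3 and 4.
- We do not claim that $\Gamma^\star$ is efficiently computable for general $G$.

## IV. Examples of diagonal sensor profiles

In §IV-A to §IV-C, the set $\Delta$ is $\lambda$-distributed.

### A. Piecewise constant sensor profiles

Consider identical sampling with $\mathbf h_j=Ve_d$ for $j\in I_d$. In [1], the matrix $V\in\mathbb C^{C\times D}$ is an isometry. We only need it to be injective. The unmixing vectors $\tilde{\mathbf h}_j=V(V^*V)^{-1}e_d$ give

$$\Xi_{\rm id}\le\lambda sC/D,\qquad\tau^2\le\max_d\big((V^*V)^{-1}\big)_{dd}.$$

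When $V$ has unit columns, the last quantity is the largest squared geometry factor of [17].

For instance, take $D=C-1$ and $Ve_d=(e_d+e_C)/\sqrt2$. This describes local sensors together with one global sensor. Then $\Xi_{\rm id}\le2\lambda s$ and $\tau^2\le2$, whereas $\Upsilon_{\rm identical}\ge C/2$.

### B. Locally dominant sensor profiles

Consider distinct sampling with joint isometry and $D=C$. Suppose only that each sensor receives a fixed fraction of the energy on its own level:

$$|h_{c,j}|^2\ge\alpha C\qquad(j\in I_c).$$

Take $\tilde h_{c,j}=C/\overline{h_{c,j}}$ on $\Delta\cap I_c$, and zero elsewhere. Since $\|h_c\|_\infty\le\sqrt C$, we obtain

$$\Xi_{\rm dist}\le\lambda s/\alpha,\qquad\tau^2\le1/\alpha.$$

Optimal recovery follows with no assumption of bandedness or decay.

For comparison, let $|h_{c,j}|^2=C/2$ on $I_c$ and $|h_{c,j}|^2=C/(2C-2)$ elsewhere. Here $\alpha=1/2$, but $\Upsilon_{\rm distinct}=(1+\sqrt{C-1})/2$. For unimodular sensing and $\lambda=1$, we also have $\Gamma(F,\Delta)\ge s\Upsilon_{\rm distinct}$. The improvement therefore cannot be obtained by estimating $\Gamma$ more carefully.

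### C. Oscillatory sensor profiles

Let $h_{c,j}=C^{-1/2}\mathrm e^{2\pi\mathrm icj/N}$, where $C$ divides $N$, and take the levels to be $C$ equal intervals. In [5], optimal recovery under identical sampling is supported by numerical evaluation of $\Upsilon_{\rm identical}$. Corollary 2 gives a proof.

Put $n=\lceil C/2\rceil$ and $\tilde h_{c,j}=Cn^{-2}(n-|c-n|)_+h_{c,j}$. Then $\tau^2\le2$, and we obtain the Fejér kernel

$$|\mathbf h_i^*\tilde{\mathbf h}_j|=\Big(\frac{\sin(\pi n(i-j)/N)}{n\sin(\pi(i-j)/N)}\Big)^2\le1.$$

If the levels of $i$ and $j$ are at cyclic distance $d\ge2$, this is at most $(d-1)^{-2}$. Hence $\Xi_{\rm id}\le(3+\pi^2/3)\lambda s<7\lambda s$.

### D. A separation between sampling scenarios

Let $C\ge2$ and $k\ge1$. Put $q=1+16kC^2$ and $N=2kCq$. Index the sensors by $\mathbb Z_C$ and the coordinates by $\mathbb Z_N$. With $f_d=C^{-1/2}(\mathrm e^{-2\pi\mathrm icd/C})_c$, define

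$$\mathbf h_j=\begin{cases}e_d,&j\equiv2d\pmod{2C},\\[2pt]\dfrac{e_d+f_d/2}{\|e_d+f_d/2\|_2},&j\equiv2d+1\pmod{2C}.\end{cases}$$

Let $I_d$ be the union of these two residue classes, and let $\Delta=\{2qt:0\le t<kC\}$. Since $q\equiv1\pmod C$, each level contains $k$ points of $\Delta$, all in its even class. Thus $s=kC$ and $N\le34s^2C$.

Joint isometry holds. The residue classes, with $\Delta$ removed, show that the profiles are resolved for every $p\le k\sqrt C$.

**Proposition 1.** *Consider identical sampling with these profiles and $a_j=\mathrm e^{2\pi\mathrm i\omega j/N}$, where $\omega$ is uniform on $\mathbb Z_N$. If $m<s\sqrt C/320$, then with probability greater than $1/2$ the vector $x=\mathbf 1_\Delta$ does not minimize (1) with $\eta=0$.*

*Proof.* Summing a geometric series gives

$$B^*x=\sum_{t=0}^{kC-1}\mathrm e^{-2\pi\mathrm i\omega t/(kC)}e_{t\bmod C}=\begin{cases}k\sqrt C\,f_{\omega/k},&k\mid\omega,\\0,&\text{otherwise}.\end{cases}$$

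The first case has probability $1/k$. Moreover,

$$f_d=2\|e_d+f_d/2\|_2\,\mathbf h_{2d+1}-2\mathbf h_{2d}\in5\mathcal H.$$

Any $(\gamma,1,\infty)$-dual $\phi$ for $x$ therefore satisfies $|f_d^*\phi|\le5\gamma$. It follows that

$$s=\mathbb E[(B^*x)^*\phi]\le5\sqrt C\,\gamma.$$

Thus $\gamma\ge k\sqrt C/5$, and Theorem 2 applies with $\mu=1$. ∎

The dual profiles $\tilde{\mathbf h}_j=e_d$, for $j\in\Delta\cap I_d$, have $\Xi_2=s$ and $\Xi_1\le s\sqrt C$. Proposition 1 is therefore sharp up to $\log N$, and the upper end of (13) is attained up to a constant. In contrast, the same profiles behave well in three neighbouring problems.

- **Identical Bernoulli sampling.** By (14) and Theorem 1(a), $m\gtrsim(s+C\log N)L$ suffices.
- **Distinct sampling.** The rescaled profiles $\sqrt C H_c$ satisfy the condition of §IV-B with $\alpha=1/9$. Hence $m\gtrsim s\log(N/\epsilon)$ suffices for Fourier sensing.
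- **Known support or random signs.** We have $\|B^*P_\Delta\|_{2\to2}^2=k$, and adding one index to $\Delta$ raises this by at most $1$. By [4, Prop. 3.1 and Thm. 3.8], least squares on $\Delta$ succeeds when $m\gtrsim s\log(2s/\epsilon)$. Basis pursuit with random signs succeeds when $m\gtrsim s\log^2(N/\epsilon)$.

Taking $k=C\to\infty$ makes all three separations polynomial in $C$. Thus the random sign assumption in [4, Thm. 3.8] cannot be dropped. It also follows that no bound depending only on $\mu$, $\Delta$ and the profiles can be sharp for both Fourier and Bernoulli identical sampling.
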